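\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Ph}{\widehat{\mathbb{P}}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\vh}{\widehat{\upsilon}}
\newcommand{\xih}{\widehat{\xi}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{On the Limits of the Trade-Off Between Distributional Belief and Ambiguity: Learnable Problems on Which the Whole Spectrum Fails}
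\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent The trade-off (TRO) model of Tsang and Shehadeh minimizes a weighted average of an empirical cost and a worst-case expected cost. Varying the weight yields a spectrum of decisions. We ask whether this spectrum, for an ambiguity set designed for the problem at hand, contains a good decision whenever one can be learned from the data at all. The answer is no. We construct a stochastic linear program with costs in $[0,1]$ on which an explicit rule has expected regret at most $4\sqrt{\log N/N}$ under every distribution. Yet for every sample size $N$ and every finite list of moment functions, transport costs, fixed ambiguity sets, and regularizers, there is a distribution with optimal value near $0$ under which every solution of every resulting trade-off model has expected cost near $1$. This holds for every possible sample, with randomized decisions allowed, and with radii and weights chosen by an oracle that knows the distribution. In dimension $n$, the failure can last for order $\log n$ observations, which is the longest possible. In contrast, one moment function learned from a pilot sample is enough for the TRO model to solve any learnable problem.
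\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

The subject of this paper is the problem
\begin{equation}\label{eq:SO}
\upsilon^\star=\inf_{x\in\calX}F(x),\qquad F(x)=\E_{\Prob^\star}[f(x,\xi)].
\end{equation}
The scenario set $\Xi$ is finite or countable, and the cost $f:\calX\times\Xi\to[0,1]$ is known. The distribution $\Prob^\star$ is seen only through an i.i.d.\ sample $\xih_1,\dots,\xih_N$. A \emph{rule} maps each sample to a decision $\xh\in\calX$, and its \emph{regret} is $F(\xh)-\upsilon^\star$. The problem is \emph{learnable} if the expected regret of some rule tends to zero uniformly over all distributions on $\Xi$.

Sample average approximation (SAA) minimizes $\Fh_N(x)=\E_{\Ph_N}[f(x,\xi)]$, where $\Ph_N$ is the empirical distribution. Distributionally robust optimization (DRO) minimizes the largest expected cost over an ambiguity set $\calP_N$. This set is usually defined by moments \citep{DY}, by a $\phi$-divergence \citep{BT}, or by a transport cost \citep{MK}. Since SAA may be too optimistic and DRO too cautious, \cite{TS} propose the trade-off (TRO) model
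\begin{equation}\label{eq:TRO}
\vh_N(\theta)=\inf_{x\in\calX}\Big\{(1-\theta)\Fh_N(x)+\theta\sup_{\Q\in\calP_N}\E_\Q[f(x,\xi)]\Big\}.
\end{equation}
They call $\calP_N$ the \emph{shape} parameter and $\theta\in[0,1]$ the \emph{size} parameter. The optimal solutions obtained as $\theta$ varies form the \emph{spectrum}. They prove consistency for a wide range of shapes, observe numerically that interior points of the spectrum can beat both endpoints, and propose a study of the spectrum under different shapes.

We address the basic question behind that proposal. Suppose that the modeler may design the moment functions, the transport cost, or a fixed ambiguity set specifically for $f$. Suppose also that tuning is free, so that the best radius and the best $\theta$ are always found. \emph{Does the spectrum then contain a good decision whenever some rule can find one?}

Several results suggest a positive answer. SAA can fail on convex Lipschitz problems in high dimension \citep{SSSS,Feldman}, but a quadratic regularizer repairs it. For linear optimization over centrally symmetric sets, a suitable regularizer is nearly optimal even online \citep{SST}. Relative-entropy DRO is optimal in a large-deviation sense \citep{VP}. For a fixed smooth problem, SAA cannot be improved to first order by a broad class of alternatives \citep{Lam}. Recent suboptimality results \citep{JP,YY} concern particular procedures, such as SAA itself.

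The closest negative result we know is due to \cite{SSK}. For every regularizer, they give an instance on which regularized SAA fails and stochastic gradient descent succeeds. Their costs are nonconvex, and the successful method is guaranteed only under distributions that make the expected cost convex. Our question concerns problems that are learnable under \emph{all} distributions, and ambiguity sets that move with the data. \ref{apdx:compare} gives a fuller comparison.

\subsection{Contributions}
\begin{itemize}
\item \textit{Failure of the whole spectrum.} We construct stochastic linear programs over a simplex that are learnable at the dimension-free rate $4\sqrt{\log N/N}$, but on which the entire spectrum has nearly the worst possible cost (Theorem~\ref{thm:main}). The problem is fixed first and the model is designed afterwards. A single distribution then defeats moment sets, transport balls, $\phi$-divergence balls, fixed ambiguity sets, and arbitrary regularizers, for every sample and every tuning. With countably many scenarios, one learnable problem has this property at all sample sizes (Corollary~\ref{cor:single}).

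\item \textit{Duration of the failure.} At fixed accuracy, a constant number of observations suffices for our rule, while the models above need order $\log n$ observations in dimension $n$. This order is the largest possible. For moment sets and transport balls, the number needed can be a power of the number of scenarios (Theorem~\ref{thm:size} and Proposition~\ref{prop:upper}).

\item \textit{What must be learned.} If one moment function is chosen from a pilot sample, then on any learnable problem every solution with $\theta$ bounded away from zero is nearly optimal (Theorem~\ref{thm:pilot}). Thus the size parameter need not be tuned, but the functions that define the shape may have to be learned.
\end{itemize}

\subsection{Structure of the paper}
Section~\ref{sec:models} defines the models covered by our lower bound. Section~\ref{sec:failure} states the main theorem and constructs the hard problem. Section~\ref{sec:sharp} shows in what senses the theorem is sharp. All proofs are in \ref{apdx:proofs}.

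\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, and logarithms are natural. A problem is \emph{linear} if $\calX$ is the set of all probability vectors on a finite or countable set $\calY$ of \emph{pure decisions} and $f(x,\xi)=\sum_y x_yf(y,\xi)$. A linear problem is \emph{finite} if $\Xi$ and $\calY$ are finite, and then $n=|\calY|$ is its dimension. The \emph{gain} is $g=1-f$. For a finite measure $\Q$, we put $g(x,\Q)=\int g(x,\xi)\,\Q(d\xi)$.

\section{Two Classes of Trade-Off Models}\label{sec:models}

In this section, we describe two classes of models. In the first, the ambiguity set moves with the data but is described by finitely many fixed functions. In the second, the robust term is arbitrary but does not depend on the data.

\subsection{Moment Shapes}

The next definition is a version of the event-wise ambiguity sets of \cite{CSX}.

\begin{definition}[Moment Shape]\label{def:shape}
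A \emph{feature map} with $p$ components is a function $\Phi:\Xi\times\Xi\to\R^p$. Given a sample, a \emph{$\Phi$-moment shape} is a nonempty convex set of probability measures of the form
\begin{equation}\label{eq:shape}
\calP_N=\bigg\{\sum_{i=1}^N\Q_i\ \bigg|\ \Q_i\ge0,\ \Big(\Q_i(\Xi),\ \int\Phi(\xih_i,\zeta)\,\Q_i(d\zeta)\Big)_{i\in[N]}\in\calK\bigg\}
\end{equation}
for some $\calK\subseteq\R^{(p+1)N}$, where the integrals are required to converge absolutely.
\end{definition}

Only $\Phi$ is fixed before sampling. The set $\calK$, which holds all radii and moment bounds, may depend in any way on the sample and on $\Prob^\star$.

\begin{example}
For $\psi:\Xi\to\R^p$ and a convex set $\calK_0$, the moment set $\{\Q\mid\E_\Q[\psi]\in\calK_0\}$ has the form \eqref{eq:shape} with $\Phi(\xi,\zeta)=\psi(\zeta)$.
\end{example}

\begin{example}
Let $\Phi=c$ be any transport cost. The conditions $\Q_i(\Xi)=1/N$ and $\sum_i\int c(\xih_i,\cdot)\,d\Q_i\le r$ give the transport ball around $\Ph_N$. This includes Wasserstein balls of any finite order for any metric, and total variation balls. Adding components to $\Phi$ gives their intersections with moment sets.
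\end{example}

\begin{example}
Let $\Phi(\xi,\zeta)=\one\{\xi\ne\zeta\}$ and require all the integrals in \eqref{eq:shape} to vanish. This gives any convex set of reweightings of the sample, and in particular any $\phi$-divergence ball on the sample.
\end{example}

A finite list of feature maps can be stacked into one. Hence a single $\Phi$ also covers a data-driven choice among finitely many designs.

\subsection{Fixed Shapes and Regularizers}

\begin{definition}[Efficient Decision]\label{def:eff}
A \emph{regularizer} is any function $R:\calX\to\R\cup\{\infty\}$. Given a sample, a decision $x$ is \emph{$R$-efficient} if no $x'\in\calX$ satisfies both $R(x')\le R(x)$ and $f(x',\xih_i)<f(x,\xih_i)$ for all $i\in[N]$.
\end{definition}

This is a weak form of the Pareto efficiency used by \cite{Dauber}.

\begin{example}
Let $\calP$ be any nonempty data-independent set of distributions, and put $R(x)=\sup_{\Q\in\calP}\E_\Q[f(x,\xi)]$. For $\theta<1$, every solution of \eqref{eq:TRO} with shape $\calP$, or with the star-shaped set $\operatorname{conv}(\{\Ph_N\}\cup\calP)$, is $R$-efficient.
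\end{example}

\begin{example}
Every minimizer of $\Fh_N+\lambda R$ with $\lambda>0$ and finite objective value is $R$-efficient. So is every minimizer of $\Fh_N$ subject to $R\le r$. This covers norm penalties, structural risk minimization, and exponential weights with any prior. The same holds if $\Fh_N$ is replaced by an empirical conditional value-at-risk, a median of means, or a worst case over reweightings of the sample.
\end{example}

\section{Failure of the Spectrum}\label{sec:failure}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1)$, and let $N_0,p,L$ be positive integers. There is a finite linear problem with the following properties.
\begin{enumerate}
\item[(i)] Some rule has expected regret at most $4\sqrt{\log N/N}$ for every $N\ge2$ and every distribution on $\Xi$.
\item[(ii)] For every feature map $\Phi$ with $p$ components and all regularizers $R_1,\dots,R_L$, there is a distribution $\Prob^\star$ with $\upsilon^\star\le\varepsilon$ such that, for every sample of size $N\le N_0$ from its support, $F(x)\ge1-\varepsilon$ for
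\begin{enumerate}
\item[(a)] every optimal solution $x$ of \eqref{eq:TRO}, for every $\Phi$-moment shape and every $\theta\in[0,1]$;
\item[(b)] every decision $x$ that is $R_j$-efficient for some $j\in[L]$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The order of the quantifiers matters. The feature map and the regularizers are chosen with full knowledge of the problem. Part (ii) holds for every sample and for whole solution sets, so no validation scheme or tie-breaking convention can help. Randomization is already included, because $\calX$ is a simplex and the cost is linear.

The theorem also limits what the TRO value can certify. For a solution $x$ in (a), the excess $\vh_N(\theta)-\upsilon^\star$ and the generalization error $F(x)-\vh_N(\theta)$ add up to at least $1-2\varepsilon$. A size parameter that makes the value unbiased, as in Theorem~4 of \cite{TS}, therefore makes the expected generalization error almost maximal.

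Each finite problem is eventually solved by SAA. With countably many scenarios, the failure can be permanent.

\begin{corollary}\label{cor:single}
There is one linear problem with countably many scenarios that satisfies Theorem~\ref{thm:main}(i), and satisfies Theorem~\ref{thm:main}(ii) for all $\varepsilon,N_0,p,L$ simultaneously. Here (a) is restricted to models with $\vh_N(\theta)<1$, which include all models with $\theta<1$.
\end{corollary}

The restriction only excludes vacuous models, since every decision is optimal when $\vh_N(\theta)=1$.

\begin{remark}
We make no claim about ambiguity sets described by an unbounded number of functions, such as kernel balls. Nor do we cover objectives that contain both a general regularizer and a moment shape reaching outside the sample. The results concern exact optimal solutions. Allowing approximate solutions keeps all the bad ones, so the selection would then have to be made by something other than the objective.
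\end{remark}

\subsection{The Hard Problem}\label{sec:hard}

The problem is a product of two factors. In each, the correct decision has rivals that are slightly better on the sample and nearly useless elsewhere. The first factor makes it impossible to rank decisions so that the correct one always precedes its rivals. The second makes it impossible for a few features to locate the unseen scenarios that would expose the rivals.

The first factor uses the following network, obtained by the deletion method of \cite{Erdos}.

\begin{lemma}\label{lem:net}
Let $K,D\ge1$ and $\Lambda\ge2$ be integers, and put $\nu=(64K\Lambda^2)^{4D}$. There is a loopless directed graph on a set $V$ of $\nu$ nodes, with each arc carrying one of $K$ labels, such that:
\begin{enumerate}
\item[(i)] the underlying undirected multigraph has no cycle of length at most $4D$;
\item[(ii)] for every label and all disjoint $U,U'\subseteq V$ of size at least $\nu/\Lambda$, some arc from $U$ to $U'$ carries that label.
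\end{enumerate}
\end{lemma}

The second factor uses a set system that halfspaces cannot describe. Its proof follows the counting method of \cite{AFR}.

\begin{lemma}\label{lem:blocks}
Let $p,M\ge1$ and $m\ge k:=8p+14$ be integers. Let $\Omega$ be a finite nonempty set, let $Z$ have $(|\Omega|Mm^3)^2$ points, and put $s=|\Omega||Z|$. Say that $\varphi:\Omega\times Z\to\R^p$ \emph{captures} $\ell\subseteq Z$ if, for some $a\in\R$ and $\lambda\in\R^p$, the projection to $Z$ of $\{\zeta\mid a+\lambda^\top\varphi(\zeta)\ge0\}$ has at most $M$ points, at least $k$ of which lie in $\ell$. There is a family $\calL$ of $m$-element subsets of $Z$, called \emph{blocks}, such that:
\begin{enumerate}
\item[(i)] $s^2<|\calL|\le2s^2$, and two distinct blocks share at most two points;
\item[(ii)] every $\varphi:\Omega\times Z\to\R^p$ captures fewer than $s$ blocks.
\end{enumerate}
\end{lemma}

Given $\varepsilon,N_0,p,L$ and a number $\delta\in(0,\varepsilon/2]$, set
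\begin{equation}\label{eq:par}
\begin{gathered}
J=\lceil2/\varepsilon\rceil,\qquad k=8p+14,\qquad t=N_0k,\qquad m=Jt,\\
D=\lceil6J/\delta\rceil,\qquad K=\tbinom mt,\qquad \Lambda=2LKD^m,\qquad M=2JDm.
\end{gathered}
\end{equation}

\medskip\noindent\textit{The first factor.} Take the graph of Lemma~\ref{lem:net}, with the $t$-element subsets of $[m]$ as labels. By Lemma~\ref{lem:net}(i), two nodes are joined by at most one undirected path of length at most $2D$, and every directed walk of length at most $D$ is a path. Let $d(u,w)$ be the length of the directed path from $u$ to $w$ if there is one of length at most $D$, and let $d(u,w)=\infty$ otherwise. Define
\[
\gamma(0)=1-\delta,\qquad \gamma(j)=1-\frac{j-1}{D}\quad(1\le j\le D+1),\qquad\gamma(\infty)=0.
\]
For $w\in V$ and $(u,b)\in\Omega:=V\times[m]$, put
\[
h_w(u,b)=\begin{cases}
\gamma(0)&\text{if }w=u,\\
\gamma(d(u,w))&\text{if }1\le d(u,w)\le D\text{ and the first label on the path contains }b,\\
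0&\text{otherwise.}
\end{cases}
\]
One may view $(u,b)$ as a customer of type $b$ at node $u$, and $w$ as a facility. A facility at $u$ serves all types at $u$ almost perfectly. A facility one step downstream serves a small fraction of the types perfectly. Further downstream, service decays very slowly. This slow decay is what defeats randomized decisions.

\medskip\noindent\textit{The second factor.} Apply Lemma~\ref{lem:blocks} with this $\Omega$. A \emph{patch} is a subset of a block with at most $t$ points, or any subset of $Z$ with at most two points. For $z\in Z$, put $h'_A(z)=(1-\delta)\one\{z\in A\}$ if $A$ is a block, and $h'_A(z)=\one\{z\in A\}$ if $A$ is a patch.

\medskip\noindent\textit{The product.} Let $\Xi=\Omega\times Z$. Let $\calY$ consist of the pairs $(w,A)$, where $w\in V$ and $A$ is a block or a patch, and set
\begin{equation}\label{eq:gain}
g\big((w,A),(u,b,z)\big)=h_w(u,b)\,h'_A(z).
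\end{equation}
For a node $u$ and a block $\ell$, let $\Prob_{u,\ell}$ be uniform on $\Xi_{u,\ell}=\{u\}\times[m]\times\ell$. Under $\Prob_{u,\ell}$, the pure decision $(u,\ell)$ has expected gain $(1-\delta)^2$, and every other pure decision has expected gain at most $t/m=1/J$. Hence
\begin{equation}\label{eq:value}
\upsilon^\star\le2\delta\le\varepsilon,\qquad F(x)\ge1-x_{u,\ell}-1/J\qquad\text{when }\Prob^\star=\Prob_{u,\ell}.
\end{equation}

The first proposition says that five observations suffice to describe a decision that nearly matches any given one on the whole sample. This is a sample compression scheme in the sense of \cite{LW}.

\begin{proposition}\label{prop:compress}
One can assign to each element of $\Xi^5$ a \emph{base decision} in $\calY$ and a list of at most $4^m$ \emph{variants} in $\calY$, including the base decision, with the following property. For every $y\in\calY$ and every nonempty $S\subseteq\Xi$, some element of $S^5$ has a base decision whose gain is at least $g(y,\cdot)-2\delta$ on $S$, and a variant whose gain is at least $g(y,\cdot)$ on $S$.
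\end{proposition}

The \emph{direct sum} of linear problems has as its scenarios and pure decisions the disjoint unions of those of the summands, with zero gain between different summands. Inequality \eqref{eq:value} and the next two propositions hold for problem \eqref{eq:gain} and for every countable direct sum that contains it.

\begin{proposition}\label{prop:moment}
For every feature map $\Phi$ with $p$ components, there is a block $\ell$ with the following property. Take any node $u$, any sample of size $N\le N_0$ from $\Xi_{u,\ell}$, any $\Phi$-moment shape, and any $\theta\in[0,1]$ with $\vh_N(\theta)<1$. Then every optimal solution of \eqref{eq:TRO} satisfies $x_{u,\ell}<1/J$.
\end{proposition}

\begin{proposition}\label{prop:reg}
Fix a block $\ell$ and a regularizer $R$. Call a node $u$ \emph{good} if, for some sample of size at most $N_0$ from $\Xi_{u,\ell}$, some $R$-efficient decision satisfies $x_{u,\ell}\ge1/J$. Then fewer than $\nu/L$ nodes are good.
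\end{proposition}

\section{Sharpness}\label{sec:sharp}

In this section, we determine how long the failure can last (Section~\ref{sec:size}) and show that it disappears once a moment function may be learned (Section~\ref{sec:pilot}).

\subsection{Size of the Hard Problem}\label{sec:size}

\begin{theorem}\label{thm:size}
For every $\varepsilon\in(0,1)$, there is a constant $C_\varepsilon$ with the following properties.
\begin{enumerate}
\item[(i)] If the bound in Theorem~\ref{thm:main}(i) is relaxed to $\varepsilon+4\sqrt{\log N/N}$, the problem can be chosen with $\log n+\log|\Xi|\le C_\varepsilon(N_0p+\log L)$.
\item[(ii)] If item (b) is dropped from Theorem~\ref{thm:main}, the problem can be chosen with $|\Xi|\le C_\varepsilon(N_0p)^8$.
\end{enumerate}
\end{theorem}

For fixed $\varepsilon$ and $p$, part (i) gives failure up to a sample size of order $\log n+\log|\Xi|$, even when an oracle chooses among $2^{N_0}$ regularizers. The following standard bounds show that neither logarithm can be improved.

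\begin{proposition}\label{prop:upper}
\textup{(i)} On a finite linear problem, SAA has expected regret at most $\sqrt{\log n/(2N)}$.

\textup{(ii)} Suppose that $\Xi$ is finite and that some rule has expected regret at most $\rho$ with $N_1$ observations under every distribution. Then there is a regularizer $R$ such that minimizing $\Fh_N+R$ has expected regret at most $\rho+\sqrt{N_1\log|\Xi|/(2N)}$.
\end{proposition}

On the problems of Theorem~\ref{thm:size}(i), the best design with the best tuning therefore saves at most a constant factor in sample size over plain SAA.

\subsection{One Learned Moment Function}\label{sec:pilot}

Consider any problem \eqref{eq:SO}. Suppose that a rule has expected regret at most $\rho_N$ for every $N$ and every distribution, where $\rho_1\ge1$ and $\sqrt N\rho_N$ is nondecreasing. Every learnable problem has such a bound with $\rho_N\to0$: given a bound $r_N\to0$ with $r_1=1$, take $\rho_N=\max_{j\le N}\sqrt{j/N}\,r_j$. Let $\xh_0$ be the output of this rule on an independent pilot sample of size $N$, and define
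\begin{equation}\label{eq:pilot}
\calP_N=\Big\{\Q\ \Big|\ \E_\Q[f(\xh_0,\xi)]\le\Fh_N(\xh_0)+\sqrt{\log N/N}\Big\}.
\end{equation}
This set is convex and contains $\Ph_N$, so it has the hierarchical property of \cite{TS}.

\begin{theorem}\label{thm:pilot}
Let $N\ge2$ and $\theta_0\in(0,1]$. Let $\xh$ be any optimal solution of \eqref{eq:TRO} with shape \eqref{eq:pilot} and any $\theta\in[\theta_0,1]$, which may depend on the data. Then
\[
\E[F(\xh)]-\upsilon^\star\le\frac{7\rho_N}{\theta_0}+2\sqrt{\frac{\log N}{N}}.
\]
\end{theorem}

Theorem~\ref{thm:pilot} is elementary, and it takes a successful rule as input. Its purpose is to locate the obstruction in Theorem~\ref{thm:main}. The form of model \eqref{eq:TRO} loses little. The loss comes from fixing, before sampling, the functions through which the ambiguity set compares distributions.

\section{Conclusion}

A stochastic linear program can be learnable at nearly the parametric rate while every solution of every standard trade-off model has nearly the worst possible cost. This remains true when the model is designed for the problem and tuned by an oracle. In particular, regularization is not a complete principle for learning, even with randomized decisions. One learned moment function removes the obstruction.

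Our hard problems are artificial, and it would be useful to know which structured classes of stochastic programs exclude them. We also leave open whether balls in a fixed kernel norm or integral probability metric suffice for every learnable problem, and what the best exponent in Theorem~\ref{thm:size}(ii) is.

\appendix

\section{Proofs}\label{apdx:proofs}

\subsection{Proof of Lemma~\ref{lem:net}}
\begin{proof}
Put $\kappa=32\Lambda^2$, so that $\nu=(2K\kappa)^{4D}$. For each ordered pair of distinct nodes and each label, include the corresponding arc independently with probability $\kappa/\nu$.

A cycle of length $j\ge2$ uses $j$ distinct arcs. It is specified by $j$ nodes and by a direction and a label for each step. The expected number of cycles of length at most $4D$ is therefore at most $\sum_{j=2}^{4D}(2K\kappa)^j\le2\nu$. With probability at least $1/2$, there are at most $4\nu$ of them.

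For fixed $U,U'$ and a fixed label, the number of arcs from $U$ to $U'$ with that label is binomial with mean at least $32\nu$. By the Chernoff bound, it is at most $16\nu$ with probability at most $e^{-4\nu}$. Since $K4^\nu e^{-4\nu}<1/2$, some outcome has at most $4\nu$ short cycles and has all these counts above $16\nu$. Deleting one arc from each short cycle gives (i) and preserves (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:blocks}}
We use the following theorem of \cite{Warren}. If $q\ge r$, then $q$ real polynomials of degree at most $\Delta$ in $r$ variables take at most $(4e\Delta q/r)^r$ sign patterns in $\{-,+\}^q$.

\begin{proof}
Draw $2s^2$ independent, uniformly random $m$-element subsets of $Z$. Two given draws share at least three points with probability at most $\binom m3(m/|Z|)^3$. The expected number of such pairs is at most
\[
2s^4\cdot\frac{m^6}{6|Z|^3}=s^2\cdot\frac{|\Omega|^2m^6}{3|Z|}\le\frac{s^2}{3}.
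\]
With probability at least $2/3$, there are fewer than $s^2$ such pairs.

Suppose that some $\varphi$ captures $s$ of the draws, by means of $(a_j,\lambda_j)$, $j\in[s]$. Increasing each $a_j$ slightly leaves the corresponding subset of $\Omega\times Z$ unchanged and makes all the numbers $a_j+\lambda_j^\top\varphi(\zeta)$ nonzero. These numbers are $s^2$ quadratic polynomials in the $(2p+1)s$ coordinates of the $a_j$, $\lambda_j$, and $\varphi(\zeta)$. We have $s\ge2p+1\ge3$ and $8s\le|Z|^2$. By Warren's theorem, the number of possible lists of $s$ subsets is at most
\[
\Big(\frac{8es}{2p+1}\Big)^{(2p+1)s}\le(8s)^{(2p+1)s}\le|Z|^{(4p+2)s}.
\]
There are at most $(2s^2)^s\le|Z|^{4s}$ ordered choices of $s$ draws. A draw has at least $k$ points in a given set of at most $M$ points with probability at most $(Mm/|Z|)^k\le|Z|^{-k/2}$. By independence and the union bound, the probability that some $\varphi$ captures $s$ draws is at most
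\[
|Z|^{(4p+6-k/2)s}=|Z|^{-s}<1/3.
\]
Choose an outcome with fewer than $s^2$ pairs sharing three points and with no such $\varphi$. Deleting one draw from each of these pairs gives $\calL$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compress}}
\begin{proof}
A \emph{junction} of nodes $u_1,u_2$ is a node $w$ reached from both by directed paths of length at most $D$ that have only $w$ in common. A junction is unique when it exists. Indeed, the two paths form the unique undirected path of length at most $2D$ from $u_1$ to $u_2$, and $w$ is its only node without an outgoing arc on it.

Given five scenarios $(u_i,b_i,z_i)$, let $w$ be the junction of $u_1,u_2$. Let $A$ be the unique block containing $z_3,z_4,z_5$ if these points are distinct, and let $A=\{z_3,z_4,z_5\}$ otherwise. The base decision is $(w,A)$. If $w$ or $A$ does not exist, choose it arbitrarily. For each label $T$ on an arc leaving $w$, fix one such arc $w\to w_T$. The variants are the pairs $(w',A')$, where $w'$ is $w$ or some $w_T$, and $A'$ is $A$ or a patch contained in $A$. There are at most $(K+1)2^m\le4^m$ of them.

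Now let $y=(w_0,A_0)$, and let $S_+$ be the set of scenarios in $S$ at which $y$ has positive gain. Only $S_+$ matters, and we may assume that it is nonempty.

\textit{First factor.} Every node occurring in $S_+$ has a directed path of length at most $D$ to $w_0$. Once two of these paths meet, they coincide. Let $w$ be the first node common to all of them. If $w$ occurs in $S_+$, it is the junction of $w$ and $w$. Otherwise two of the paths enter $w$ through different arcs, and $w$ is the junction of their initial nodes.

Let $(u,b,z)\in S_+$. If $u\ne w$, the path from $u$ to $w$ is a nontrivial initial segment of the path to $w_0$, so $h_w(u,b)\ge h_{w_0}(u,b)$. If $u=w$, then $h_w(u,b)=1-\delta$. Thus $h_w\ge h_{w_0}-\delta$ on $S_+$.

If $w=w_0$, put $w'=w$. Otherwise let $T$ be the first label on the path from $w$ to $w_0$, and put $w'=w_T$. The path from $u$ through $w$ to $w_T$ has length between $1$ and $d(u,w_0)$, and it has the same first label as the path from $u$ to $w_0$. In both cases $h_{w'}\ge h_{w_0}$ on $S_+$.

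\textit{Second factor.} Let $Z_+\subseteq A_0$ be the projection of $S_+$ to $Z$. If $|Z_+|\le2$, take $A=A'=Z_+$. Otherwise $A_0$ lies in a block $A$, which is determined by any three distinct points of $Z_+$, and we take $A'=A_0$. In both cases $h'_A\ge h'_{A_0}-\delta$ and $h'_{A'}\ge h'_{A_0}$ on $Z_+$.

Two elements of $S_+$ determine $w$, and three determine $A$. All factors lie in $[0,1]$, so the claim follows from \eqref{eq:gain}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:moment}}
\begin{proof}
In this proof, $\Xi$ and $\calY$ denote the finite sets of problem \eqref{eq:gain}, even if it is a summand of a larger problem. Each of the $s$ maps $\Phi(\xi,\cdot)$, $\xi\in\Xi$, restricted to $\Xi$, captures fewer than $s$ blocks. Since $|\calL|>s^2$, some block $\ell$ is captured by none of them.

Fix $u$, the sample, the shape, and $\theta$. Write
\[
\Gamma(x,\Q)=(1-\theta)g(x,\Ph_N)+\theta g(x,\Q),\qquad\omega=1-\vh_N(\theta)>0.
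\]
Suppose that $x$ is optimal, so that $\inf_{\Q\in\calP_N}\Gamma(x,\Q)=\omega$, and that $x_{u,\ell}\ge1/J$. Then $x$ is a mixture of $(u,\ell)$, with weight $1/J$, and some decision $\bar x$, with weight $1-1/J$.

\textit{Step 1: a limiting worst-case measure.} Put $\calY'=\calY\cup\{\bar x\}$. The vectors $(\Gamma(y,\Q))_{y\in\calY'}$, $\Q\in\calP_N$, form a bounded convex set in finite dimension. The minimax theorem, applied to its closure, gives
\[
\inf_{\Q\in\calP_N}\max_{y\in\calY'}\Gamma(y,\Q)=\max_{x'\in\operatorname{conv}\calY'}\inf_{\Q\in\calP_N}\Gamma(x',\Q)=\omega.
\]
The last equality holds because $x\in\operatorname{conv}\calY'\subseteq\calX$. Take a minimizing sequence $\Q^j=\sum_i\Q_i^j$, decomposed as in \eqref{eq:shape}. Pass to a subsequence along which the restriction of each $\Q_i^j$ to $\Xi$ converges to a measure $\Q_i^*$, and put $\Q^*=(1-\theta)\Ph_N+\theta\sum_i\Q_i^*$.

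We have $\limsup_j\Gamma(y,\Q^j)\le\omega$ for each $y\in\calY'$, while $\Gamma(x,\Q^j)\ge\omega$. Hence $\Gamma(x,\Q^j)$ and $\Gamma((u,\ell),\Q^j)$ both tend to $\omega$. Decisions in $\calY$ have zero gain outside $\Xi$, so
\begin{equation}\label{eq:best}
g\big((u,\ell),\Q^*\big)=\omega,\qquad g(y,\Q^*)\le\omega\quad\text{for all }y\in\calY.
\end{equation}

\textit{Step 2: halfspaces.} Suppose that $\theta>0$. We claim that $\Q_i^*$ minimizes $g(x,\cdot)$ among nonnegative measures on $\Xi$ with the same mass and the same integral of $\Phi(\xih_i,\cdot)$. Suppose that some such measure $\Q'$ has smaller gain. For large $j$, the measure $\Q_i^j+(\Q'-\Q_i^*)/2$ is nonnegative and has the same mass and integral as $\Q_i^j$. Thus $\Q^j+(\Q'-\Q_i^*)/2\in\calP_N$. The value of $\Gamma(x,\cdot)$ at this measure is eventually below $\omega$, a contradiction.

By linear programming duality and complementary slackness, there are $a_i\in\R$ and $\lambda_i\in\R^p$ such that
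\[
a_i+\lambda_i^\top\Phi(\xih_i,\zeta)\le g(x,\zeta)\quad\text{for all }\zeta\in\Xi,
\]
with equality on the support of $\Q_i^*$. Put $\tau=1/(2JD)$ and
\[
H_i=\{\zeta\in\Xi\mid a_i+\lambda_i^\top\Phi(\xih_i,\zeta)\ge\tau\}.
\]
If $z$ is in the projection of $H_i$ to $Z$, then $\sum_{w,A}x_{w,A}\one\{z\in A\}\ge\tau$. The sum of the left side over all $z\in Z$ is at most $m$. So the projection has at most $m/\tau=M$ points. Since $\ell$ is not captured, at most $k-1$ of them lie in $\ell$. If $\theta=0$, simply put $H_i=\emptyset$.

\textit{Step 3: a better response.} Let $A$ consist of the $Z$-coordinates of the sample and of the points of $\ell$ in the projections of $H_1,\dots,H_N$. Then $A\subseteq\ell$ and $|A|\le Nk\le t$, so $A$ is a patch.

Let $\zeta$ be a point in the support of $\Q^*$ at which $(u,\ell)$ has positive gain. That gain is at least $(1-\delta)/D\ge1/(2D)$, so $g(x,\zeta)\ge\tau$. Either $\zeta$ is a sample point, or $\theta>0$ and $\zeta$ lies in the support of some $\Q_i^*$, and hence in $H_i$. In both cases its $Z$-coordinate is in $A$. Therefore
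\[
g\big((u,A),\Q^*\big)=\frac{g\big((u,\ell),\Q^*\big)}{1-\delta}>\omega,
\]
which contradicts \eqref{eq:best}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reg}}
\begin{proof}
For a node $u$, a decision $x$, and $z\in\ell$, define
\[
W_u(x,z)=\sum_{(w,A)\in\calY}x_{w,A}\,\gamma(d(u,w))\,h'_A(z)\in[0,1].
\]
This is the gain that $x$ would have at node $u$ if labels were ignored. In particular,
\begin{equation}\label{eq:env}
g\big(x,(u,b,z)\big)\le W_u(x,z)\quad\text{for all }b\in[m].
\end{equation}

\textit{Step 1: moving one arc upstream.} Let $u\to u'$ be an arc whose label contains $b$. We claim that $h_w(u,b)\ge\gamma(d(u',w)+1)$ for all $w\in V$. If $d(u',w)\le D-1$, this arc followed by the path from $u'$ to $w$ is the path from $u$ to $w$, and equality holds. Otherwise the right side is zero.

Next, $\gamma(1)=\gamma(0)+\delta$, and $\gamma(j+1)\ge\gamma(j)-1/D$ for $j\in\{1,\dots,D,\infty\}$. Hence, if $x_{u',\ell}\ge1/J$ and $z\in\ell$,
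\begin{equation}\label{eq:up}
g\big(x,(u,b,z)\big)\ge W_{u'}(x,z)+\delta(1-\delta)x_{u',\ell}-\frac1D\ge W_{u'}(x,z)+\frac2D,
\end{equation}
where we used $\delta\le1/2$ and $D\ge6J/\delta$.

\textit{Step 2: two comparable nodes.} Suppose that at least $\nu/L$ nodes are good. For each good node $u$, fix a sample and an $R$-efficient decision $x^u$ that witness this. Since $N_0\le t$, we can also fix a label $T_u$ that contains the $b$-coordinates of that sample.

Divide $[0,1]$ into $D$ intervals of length $1/D$. Color $u$ by $T_u$ together with the intervals containing the $m$ numbers $W_u(x^u,z)$, $z\in\ell$. There are at most $KD^m$ colors, so some color class has at least $\nu/(LKD^m)=2\nu/\Lambda$ nodes. Let $T$ be its label.

Sort this class by $R(x^u)$, breaking ties arbitrarily. Let $U$ consist of the top $\nu/\Lambda$ nodes and $U'$ of the bottom $\nu/\Lambda$ nodes. By Lemma~\ref{lem:net}(ii), there is an arc $u\to u'$ with label $T$, $u\in U$, and $u'\in U'$. Then $R(x^{u'})\le R(x^u)$. At each point $(u,b,z)$ of the sample fixed for $u$, \eqref{eq:up} and \eqref{eq:env} give
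\[
g\big(x^{u'},(u,b,z)\big)\ge W_{u'}(x^{u'},z)+\frac2D\ge W_u(x^u,z)+\frac1D>g\big(x^u,(u,b,z)\big).
\]
So $x^u$ is not $R$-efficient, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Use problem \eqref{eq:gain} with $\delta=2^{-m}$. This choice is allowed because $m$ does not depend on $\delta$ and $2^{-m}\le1/J\le\varepsilon/2$.

For (i), form a candidate set as follows. For each five-tuple of sample indices, include its base decision, and include its variants as well if $4^m\le N$. The rule returns a candidate $\xh$ of least empirical cost. By Proposition~\ref{prop:compress}, every pure decision $y$ satisfies
\[
\Fh_N(\xh)\le\Fh_N(y)+e_N,\qquad e_N:=2\delta\,\one\{N<4^m\}.
\]
Taking expectations gives $\E[\Fh_N(\xh)]\le\upsilon^\star+e_N$.

Allowing repetitions, index the candidates by $c\in[N]^5\times[N]$. Candidate $y_c$ depends only on the observations with indices in a fixed set $I_c$ of size at most five. Put
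\[
X_c=\frac1N\sum_{i\notin I_c}\big(F(y_c)-f(y_c,\xih_i)\big).
\]
Conditioning on the observations in $I_c$ and applying Hoeffding's lemma gives $\E[e^{\lambda X_c}]\le e^{\lambda^2/(8N)}$ for all $\lambda$. Hence $\E[\max_cX_c]\le\sqrt{\log(N^6)/(2N)}$. Since $F(y_c)-\Fh_N(y_c)\le X_c+5/N$,
\begin{equation}\label{eq:regret}
\E[F(\xh)]-\upsilon^\star\le e_N+\frac5N+\sqrt{\frac{3\log N}{N}}.
\end{equation}
Our choice of $\delta$ gives $e_N\le2/\sqrt N$. For $N\ge55$, each of the first two terms is then at most $\sqrt{\log N/N}$, and (i) follows. For $2\le N\le54$, the bound in (i) exceeds $1$.

For (ii), let $\ell$ be the block given by Proposition~\ref{prop:moment}. By Proposition~\ref{prop:reg}, some node $u$ is good for none of $R_1,\dots,R_L$. Take $\Prob^\star=\Prob_{u,\ell}$. Every scenario $(u',b,z)$ gives positive gain to $(u',\{z\})$. So the uniform mixture of pure decisions has gain bounded away from zero on $\Xi$, and $\vh_N(\theta)<1$ for every shape and every $\theta$. The two propositions now give $x_{u,\ell}<1/J$ for every decision in (a) or (b). By \eqref{eq:value}, $\upsilon^\star\le\varepsilon$ and $F(x)\ge1-2/J\ge1-\varepsilon$.
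\end{proof}

\subsection{Proof of Corollary~\ref{cor:single}}
\begin{proof}
Take the direct sum, over $j\ge2$, of the problems used for Theorem~\ref{thm:main} with $\varepsilon=1/j$ and $N_0=p=L=j$.

For (i), use the same rule. A five-tuple within one summand contributes its base decision, and also its variants if that summand has $4^m\le N$. Any other five-tuple contributes a fixed pure decision. Given a pure decision $y$, apply Proposition~\ref{prop:compress} to the part of the sample in its summand. If that part is empty, then $\Fh_N(y)=1$. In either case $\Fh_N(\xh)\le\Fh_N(y)+2/\sqrt N$, and the rest of the argument is unchanged.

For (ii), choose $j\ge\max\{1/\varepsilon,N_0,p,L\}$. Pad $\Phi$ with zero components and repeat regularizers as needed. Then apply Propositions~\ref{prop:moment} and~\ref{prop:reg} and \eqref{eq:value} to the $j$th summand. Finally, $\theta<1$ implies $\vh_N(\theta)<1$, because some pure decision has positive gain at $\xih_1$.
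\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}
\begin{proof}
For (i), take $\delta=\varepsilon/2$. The proofs of Theorem~\ref{thm:main}(ii) and of \eqref{eq:regret} hold for every allowed $\delta$, and now $e_N\le\varepsilon$. In \eqref{eq:par}, $J$ and $D$ depend only on $\varepsilon$, while $m\le22JN_0p$ and $K\le2^m$. Thus $\log\nu=4D\log(64K\Lambda^2)$ is at most a constant, depending on $\varepsilon$, times $N_0p+\log L$. The claim follows from
\[
|\Omega|=\nu m,\qquad|Z|=(|\Omega|Mm^3)^2,\qquad|\Xi|=s,\qquad n\le\nu\big(2^{m+1}s^2+|Z|^2\big).
\]

For (ii), take $\delta=2^{-m}$ and drop the first factor. That is, let $V$ and $\Omega$ be single points, and put $h\equiv1$ and $D=1$. The proofs of \eqref{eq:value} and of Propositions~\ref{prop:compress} and~\ref{prop:moment} remain valid, and these are all that Theorem~\ref{thm:main}(i) and (ii)(a) use. Now $M=2Jm$, so $|\Xi|=(Mm^3)^2=4J^2m^8$.
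\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}
\begin{proof}
For a fixed finite set $\mathcal M$ of decisions, Hoeffding's lemma gives
\[
\E\Big[\max_{x\in\mathcal M}\big(F(x)-\Fh_N(x)\big)\Big]\le\sqrt{\frac{\log|\mathcal M|}{2N}}.
\]
Also, $\E[\min_{\mathcal M}\Fh_N]\le\min_{\mathcal M}F$. For (i), take $\mathcal M=\calY$ and use linearity. For (ii), let $\mathcal M$ be the set of at most $|\Xi|^{N_1}$ outputs of the rule, and let $R$ be $0$ on $\mathcal M$ and $\infty$ elsewhere. Then $\min_{\mathcal M}F\le\upsilon^\star+\rho$ under every distribution.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pilot}}
\begin{proof}
\textit{Step 1: the SAA bias.} Let $b_N=\upsilon^\star-\E[\vh_N(0)]\ge0$. We show by induction that $b_N\le6\rho_N$. The idea of running the rule on a resample comes from \cite{SSSS}. The case $N=1$ holds because $\rho_1\ge1$.

For $N\ge2$, put $q=\lfloor N/2\rfloor$. Draw $q$ indices from $[N]$ independently and uniformly, let $I$ be the set of indices drawn, and let $x'$ be the output of the rule on the corresponding observations. Given the sample, these observations are i.i.d.\ from $\Ph_N$, so
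\[
\E[\Fh_N(x')]\le\E[\vh_N(0)]+\rho_q.
\]
Now condition on the indices. The expected total cost of $x'$ on the observations in $I$ is at least $|I|(\upsilon^\star-b_{|I|})$. Each other observation is independent of $x'$ and has expected cost at least $\upsilon^\star$. Therefore
\[
b_N\le\rho_q+\frac1N\max_{j\le q}jb_j.
\]
Since $\sqrt j\rho_j$ is nondecreasing and $N/3\le q\le N/2$, the induction hypothesis bounds the right side by $(\sqrt3+6/\sqrt2)\rho_N\le6\rho_N$.

\textit{Step 2: the regret.} Put $r=\sqrt{\log N/N}$. By Hoeffding's inequality, $\Prob^\star\in\calP_N$ with probability at least $1-N^{-2}$. On this event, comparing the objective values of $\xh$ and $\xh_0$ gives
\[
(1-\theta)\vh_N(0)+\theta F(\xh)\le\Fh_N(\xh_0)+\theta r.
\]
Since $\Fh_N(\xh_0)\ge\vh_N(0)$, in all cases
\[
F(\xh)-\vh_N(0)\le\frac{\Fh_N(\xh_0)-\vh_N(0)}{\theta_0}+r+\one\{\Prob^\star\notin\calP_N\}.
\]
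The numerator has expectation at most $\rho_N+b_N\le7\rho_N$. The theorem follows from $\E[\vh_N(0)]\le\upsilon^\star$ and $N^{-2}\le r$.
\end{proof}

\section{Comparison with Earlier Lower Bounds}\label{apdx:compare}

\begin{itemize}
\item \textit{Failure of SAA.} \cite{SSSS} and \cite{Feldman} use decisions that fit the sample and fail on unseen scenarios. Our labels and patches borrow this device. In their problems, a fixed regularizer separates the overfitting decisions from the correct one. In ours, every node is correct under some distributions and is a rival under others.

\item \textit{Failure of regularization under restricted distributions.} \cite{Dauber} show that no distribution-independent regularizer explains the output of stochastic gradient descent. \cite{SSK} show that no regularizer matches its performance on problems whose expected cost is convex. As in these papers, we choose the distribution after the regularizer. Our problem, however, is linear in the decision and learnable under all distributions, and our lower bound covers data-dependent ambiguity sets.

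\item \textit{Multiclass learning.} \cite{DSS} give learnable classes that no rule with outputs in the class can learn, and \cite{Asilis} develop relaxed forms of regularization in response. In those examples, regularization over the class fails because every rule confined to the class fails. In Theorem~\ref{thm:main}, the successful rule and the failing models have the same feasible set.
\end{itemize}

\end{document}
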